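# Privacy Amplification Secure in Every View of the Attacker, from Worst-Case Min-Entropy and One Quantum Message

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a partially known key, Wegman-Carter authentication is secure on average, but an attacker can recognize the rare rounds in which it is weak and wait for one. Classical privacy amplification does not remove such rounds, since every classical protocol has bad transcripts. We prove that one quantum message, sent over a channel that the attacker controls, does remove them.

We assume that the $n$-bit key has min-entropy at least $k$ given every observation that the attacker can make beforehand, and that her prior quantum information fits in $q$ qubits. Her resources during the protocol are unlimited. Conditioned on *any* outcome of *any* operation that she performs, however unlikely, each value of the new $\ell$-bit key has probability $(1\pm\varepsilon)2^{-\ell}$, and the receiver accepts a wrong key with probability at most $\varepsilon$.

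A non-constructive protocol attains $\ell=k-3\log(1/\varepsilon)-\log(k+q+\log n)-O(1)$. A second protocol runs in polynomial time and sends unentangled qudits in two conjugate bases. It needs $k=O(\lambda\log(2+n/\lambda))$, where $\lambda=\ell+q+\log(2n/\varepsilon)$, and a public binary matrix, almost any choice of which works for all sources at once. With either protocol, the probability of a Wegman-Carter forgery stays small whichever tags the attacker has seen. We also show that one-message protocols need a bound on $q$.

## 1 Introduction

Wegman-Carter authentication [1] lets Alice and Bob detect tampering by an adversary, Eve, whose computing power is unlimited. It consumes secret key, and in applications such as Quantum Key Distribution (QKD) that key is partially known to Eve.

Abidin and Larsson [2] determined what this costs. Suppose that the hash family has failure probability $\varepsilon_0$ and tag set $\mathcal T$, and that the key is at trace distance $\varepsilon'$ from uniform. Then the scheme is broken with probability at most $\varepsilon_0+\varepsilon'$ per round. Conditioned on a particular message-tag pair, however, the probability of forgery can reach $\varepsilon_0+|\mathcal T|\varepsilon'$. Eve can see when this has happened, and can remain passive in all other rounds. They conclude that the security parameter does not measure the risk that Eve takes when she attacks.

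This paper asks whether a partially known key can be refined so that no favourable round exists. What is needed is a key whose probabilities are all within a factor $1\pm\varepsilon$ of uniform, whatever Eve has observed. A bound of this form survives further conditioning, on tags or on anything else computed from the key. We show that classical communication cannot produce such a key from a general weak source, and that one quantum message can.

### Related work, and contribution of this paper

The waiting attack is due to Cederlöf and Larsson [3]. Their countermeasure uses interaction to make Eve commit to an attack before she sees the tag, and leaves the key as it is. Portmann [4] proved composable security of the scheme.

The standard way to improve a key is privacy amplification [5]. Its guarantee is an average over the public seed, and the pointwise bounds of Gilbert, Hamrick and Thayer [6] hold outside an exceptional set of seeds. The role of such averages has been debated in QKD [7, 8].

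Against an active Eve, one classical message suffices when the min-entropy $k$ is sufficiently above $n/2$ [9, 10]. Below $n/2$ it does not suffice, even for authentication on average [11, 12]. Interactive protocols handle lower entropy [13, 12, 14], and there are versions for quantum side information [15]. All of these guarantees are averages over the transcript.

Encoding in key-dependent bases goes back to Bennett, Brassard and Breidbart [16]. The quantum authentication schemes of [17, 18] use a uniform authentication key. Bouda, Pivoluska and Plesch [19] found that quantum ciphertexts can help in encryption with weak keys.

We consider keys with worst-case min-entropy $k$, about which Eve initially holds at most $q$ qubits (Definition 1). The results are as follows.

1. No classical protocol, with any number of rounds, is secure in every view with small error, even for $k=n-1$ and a passive Eve. Neither is any protocol that consists of one message of at most $q$ qubits (Theorem 1).
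2. One message of $O(k+q+\log n)$ qubits gives security in every view and extracts almost all $k$ bits (Theorem 2). This protocol is not computationally efficient.
3. A polynomial-time prepare-and-measure protocol gives the same security with a shorter output (Theorem 3). With a random public matrix it works at polylogarithmic min-entropy and negligible $\varepsilon$, provided that $q$ and $\ell$ are polylogarithmic. With an explicit matrix it needs $k$ of order $\lambda n^{3/4}\log n$.

To our knowledge, security in every view has not been obtained before for general weak sources. We also know of no earlier polynomial-time one-message protocol below $n/2$, even with security on average.

Theorem 2 uses concentration of measure in the manner of Hayden, Leung, Shor and Winter [20]. Theorem 3 needs a different method. Anticommuting observables obey a very strong uncertainty relation [21], but $2^n$ of them require exponentially many qubits. We use a relation that only requires the commutation phases to have nonpositive real part, and we realize such phases on polynomially many qudits.

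Section 2 gives the definitions and Section 3 the operator bounds. Section 4 contains the impossibility result, Sections 5 and 6 the two protocols and the application to authentication, and Section 7 the conclusions.

## 2 Background

Logarithms are binary. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert-Schmidt norm, and $[\,\cdot\,]$ for the indicator of a condition. Alice and Bob share $W\in\{0,1\}^n$ and have private randomness.

**Definition 1 (Source).** An *$(n,k,q)$-source* is a family of positive operators $\omega_w$, $w\in\{0,1\}^n$, on $q$ qubits, such that $\omega=\sum_w\omega_w$ has trace one and
$$\omega_w\le 2^{-k}\omega\quad\text{for all }w.$$

Here $\omega_w$ is Eve's unnormalized state when $W=w$. The condition says that no measurement outcome gives any key a posterior probability above $2^{-k}$. It forces $k\le n$. Eve may also hold any amount of classical information, provided that the condition holds for each of its values. The source may depend on the full description of the protocol.

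For $q=0$ a source is a probability distribution, as in [2]. Trace distance $\varepsilon'$ from uniform allows $2^{-k}=2^{-n}+\varepsilon'$, but $k$ can be far larger. In the example of [3], where Eve excludes a fraction $\varepsilon'$ of the keys, $k=n+\log(1-\varepsilon')$.

A worst-case hypothesis is unavoidable here: if some prior observation reveals $W$, nothing is secure in that view. The hypothesis is stronger than the smooth min-entropy bounds that QKD proofs usually supply.

**Definition 2 (Protocol and view).** In a *one-message protocol*, Alice outputs $R\in\{0,1\}^\ell$ and sends a state. Her action is described by positive operators $A_{w,r}$ with $\sum_r\operatorname{Tr}A_{w,r}=1$. Bob applies a measurement $(B_{w,r'})_{r'}$ and outputs $R'\in\{0,1\}^\ell\cup\{\bot\}$. The protocol has *error* $\eta$ if $\sum_r\operatorname{Tr}A_{w,r}B_{w,r}\ge1-\eta$ for all $w$.

A *view* $v$ is given by a completely positive, trace non-increasing map $\Lambda_v$ from Eve's $q$ qubits and Alice's message to Bob's input. We set
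$$\Pr\{v,R=r,R'=r'\}=\sum_w\operatorname{Tr}\big[B_{w,r'}\Lambda_v(\omega_w\otimes A_{w,r})\big].$$

Every outcome of every operation by Eve has this form. This includes measurements that she postpones, on a memory of any size.

**Definition 3 (Security in every view).** Let $0<\varepsilon\le1$. A protocol is *$\varepsilon$-secure in every view* for a source if, for all views $v$ of positive probability and all $r,\tilde r\in\{0,1\}^\ell$,

- **(a)** $\big|2^\ell\Pr\{R=r\mid v\}-1\big|\le\varepsilon$;
- **(b)** $\Pr\{R'\notin\{r,\bot\}\mid R=r,v\}\le\varepsilon$;
- **(c)** $\big|\Pr\{R'=r\mid R=r,v\}-\Pr\{R'=\tilde r\mid R=\tilde r,v\}\big|\le\varepsilon$.

Bob's verdict is not part of $v$. It is covered by (c), which says that Eve cannot make acceptance depend noticeably on the key.

If $\rho_r$ is Eve's final unnormalized state when $R=r$, and $\rho=\sum_r\rho_r$, then (a) says that $(1-\varepsilon)\rho\le2^\ell\rho_r\le(1+\varepsilon)\rho$. In particular, it implies the usual trace-distance criterion.

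It is convenient to absorb the attack into a single operator. Call a family $(F_w)$ on $q$ qubits *$k$-flat* if $0\le F_w\le2^{-k}I$ and $\sum_wF_w=I$. For every source there is a $k$-flat family with
$$\omega_w^T=(\omega^T)^{1/2}F_w(\omega^T)^{1/2};$$
on the kernel of $\omega^T$, take $F_w=2^{-n}I$. The Choi matrix $J\ge0$ of $\Lambda_v$ satisfies $\operatorname{Tr}[B\Lambda_v(A)]=\operatorname{Tr}[J(A^T\otimes B)]$. Conjugating $J$ by $(\omega^T)^{1/2}$ gives an operator $\sigma\ge0$ such that
$$\Pr\{v,R=r,R'=r'\}=\operatorname{Tr}\Big[\sigma\sum_wF_w\otimes A_{w,r}^T\otimes B_{w,r'}\Big].\tag{1}$$
We will use nothing about $\sigma$ except positivity. This is why the probability of the view will not matter.

**Lemma 1.** *Let $\theta=\varepsilon/8$. Conditions (a)–(c) hold for a view $v$ if there are numbers $0\le P_0\le P$ such that, for all $r$,*
$$|\Pr\{v,R=r\}-P|\le\theta P,\qquad|\Pr\{v,R=R'=r\}-P_0|\le\theta P,$$
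$$\Pr\{v,R=r,R'\notin\{r,\bot\}\}\le\theta P.$$

*Proof.* Summing the first inequality shows that $\Pr\{v\}$ lies within $2^\ell(1\pm\theta)P$. The left sides of (a) and (b) are therefore at most $2\theta/(1-\theta)$. Each probability in (c) is within $2\theta/(1-\theta)$ of $P_0/P$. Finally, $4\theta/(1-\theta)\le\varepsilon$. $\square$

## 3 Averages of operators over a non-uniform key

By (1), we need to control averages of operators over all $k$-flat families at once. We first treat random projectors, using two standard facts.

- *Matrix Bernstein inequality* [22, Thm. 6.1.1]. If $S_i$ are independent centred Hermitian $m\times m$ matrices with $\|S_i\|\le\rho$ and $\|\sum_i\mathbb ES_i^2\|\le V$, then $\mathbb E\|\sum_iS_i\|\le\sqrt{2V\ln2m}+\frac13\rho\ln2m$.
- *Concentration on the unitary group* [23, Cor. 17]. Let $f$ be a function of independent Haar unitaries in $U(d)$ that is $K$-Lipschitz for the $\ell_2$-sum of the Hilbert-Schmidt distances. Then $\Pr\{f\ge\mathbb Ef+x\}\le\exp(-cdx^2/K^2)$, with $c>0$ an absolute constant.

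**Lemma 2.** *There are absolute integer constants $C_1,C_2$ with the following property. Let $k\ge1$, $N=C_1\lceil k+q+\log n\rceil$ and $d=2^N$. For projectors $\Pi,\Pi'$ on $\mathbb C^d$ and a Haar unitary $U$, put*
$$K(U)=(U\Pi U^*)^T\otimes U\Pi'U^*,\qquad M=\mathbb EK(U),$$
*and suppose that $M\le\tau I$. If the $U_w$ are independent Haar unitaries, then with probability at least $1-2^{-k-2}$, every $k$-flat family on $q$ qubits satisfies*
$$\Big\|\sum_wF_w\otimes K(U_w)-I\otimes M\Big\|\le C_2\big(\sqrt{\tau N2^{-k}}+N2^{-k}\big).\tag{2}$$

*Proof.* Put $\kappa=2^{-k}$, $D=2^q$, $T=\lceil4D^2/\kappa^2\rceil$ and $Y_w=K(U_w)-M$. Then $\|Y_w\|\le1$ and $\mathbb EY_w^2\le\tau I$. Write $f(G)=\|\sum_wG_w\otimes Y_w\|$, so that the left side of (2) is $f(F)$. Let $\mathcal G$ be the set of families of positive operators with at most $T$ nonzero members, $\|G_w\|\le2\kappa$ and $\|\sum_wG_w\|\le2$.

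We first reduce to $\mathcal G$ by Maurey's sampling argument. Fix the $U_w$, a $k$-flat $F$, and a unit vector $\phi$ with $|\langle\phi|\sum_wF_w\otimes Y_w|\phi\rangle|=f(F)$. Draw $T$ keys independently from the distribution $\pi_w=\operatorname{Tr}F_w/D$. If $w$ is drawn $n_w$ times, set $G_w=n_wF_w/(T\pi_w)$, with $G_w=0$ when $n_w=0$. Consider
$$\sum_w\|G_w-F_w\|_2^2,\qquad\Big\|\sum_w(G_w-F_w)\Big\|_2^2,\qquad\langle\phi|\sum_w(G_w-F_w)\otimes Y_w|\phi\rangle^2.$$
Since $\|F_w/\pi_w\|_2\le D$, each of these is the squared deviation from the mean of an average of $T$ independent vectors of length at most $D$. Each therefore has expectation at most $D^2/T\le\kappa^2/4$. For some draw all three are at most $\kappa^2$. Then $G\in\mathcal G$ and $f(F)\le f(G)+\kappa$.

In the norm $\sum_w\|G_w\|$, the set $\mathcal G$ is covered by at most $2^{nT}$ balls of radius $2\kappa T$, each in a subspace of real dimension at most $TD^2$. It therefore contains a $\kappa$-net $\mathcal G_0$ of size at most $2^{nT}(1+4T)^{TD^2}$. Hence $f(F)\le\max_{G\in\mathcal G_0}f(G)+2\kappa$.

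For fixed $G\in\mathcal G_0$, the Bernstein inequality with $\rho=2\kappa$, $V=4\kappa\tau$ and $m=Dd^2$ gives
$$\mathbb Ef(G)=O(\sqrt{\tau N\kappa}+N\kappa).$$
As a function of the unitaries, $f(G)$ is $8\kappa\sqrt T$-Lipschitz. It thus exceeds its mean by $\kappa$ with probability at most $\exp(-cd/(64T))$. Both $T$ and $\log|\mathcal G_0|$ are bounded by fixed polynomials in $n$, $D$ and $2^k$. For large enough $C_1$, a union bound over $\mathcal G_0$ completes the proof. $\square$

The efficient protocol rests on an uncertainty relation instead. The exactly anticommuting case is in [21], and other approximate versions are in [24, 25]. Passing to two copies of the state is familiar from Bell sampling [26].

**Lemma 3.** *Let $V_i$ be finitely many unitaries with $V_iV_j=\varphi_{ij}V_jV_i$, where the $\varphi_{ij}$ are scalars and $\operatorname{Re}\varphi_{ij}\le0$ for $i\ne j$. Then every state $\rho$ satisfies $\sum_i|\operatorname{Tr}\rho V_i|^4\le1$.*

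*Proof.* Let $x_i=|\operatorname{Tr}\rho V_i|^2$ and $W_i=V_i\otimes V_i^*$, and write $\langle\cdot\rangle$ for expectation in $\rho\otimes\rho$. Then $\langle W_i\rangle=x_i$. Since $V_iV_j^*=\bar\varphi_{ij}V_j^*V_i$, we have
$$\langle W_i^*W_j\rangle=\bar\varphi_{ij}\,|\operatorname{Tr}\rho V_i^*V_j|^2,$$
which has nonpositive real part for $i\ne j$. With $S=\sum_ix_iW_i$, it follows that
$$\Big(\sum_ix_i^2\Big)^2=|\langle S\rangle|^2\le\langle S^*S\rangle\le\sum_ix_i^2.\qquad\square$$

In our application the phase between two keys depends on the first position at which they differ, and only some positions give a useful phase.

Let $\pi$ be a distribution on $\{0,1\}^n$. For each proper prefix of positive probability, call its less likely one-bit extension *light*, breaking ties in favour of the bit 1. For $w$ in the support of $\pi$, let $\mathcal I(w)$ be the set of positions at which $w$ takes the light extension. The set $\mathcal I(w)$ determines $w$, bit by bit. Hence, for $1\le s\le n$,
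$$\#\{w:\pi_w>0,\ |\mathcal I(w)|<s\}\le(3n/s)^s.\tag{3}$$

**Lemma 4.** *Let $(F_w)$ be a $k$-flat family on $q$ qubits, and define $\mathcal I(w)$ from $\pi_w=2^{-q}\operatorname{Tr}F_w$. Let $J\subseteq\{1,\dots,n\}$. Let $V_w$ be unitaries such that, whenever $w$ and $w'$ first differ at a position in $J$, we have $V_wV_{w'}=\varphi V_{w'}V_w$ for some scalar $\varphi$ with $\operatorname{Re}\varphi\le0$. Then for every state $\sigma$ and every $g\ge0$,*
$$\sum_{w:\ \pi_w>0,\ |\mathcal I(w)\cap J|\ge g}\big|\operatorname{Tr}\sigma(F_w\otimes V_w)\big|\le4^q\,2^{-g/4}.$$

*Proof.* For each $j\notin J$ and each prefix of length $j-1$ with positive probability, choose a next bit independently from the conditional distribution given by $\pi$. A key in the support *survives* if it follows all the choices made along its path. This has probability
$$\prod_{j\notin J}\pi(w_j\mid w_{<j})=\frac{\pi_w}{\prod_{j\in J}\pi(w_j\mid w_{<j})}\ge\pi_w2^{|\mathcal I(w)\cap J|}.$$
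Any two survivors first differ at a position in $J$, so Lemma 3 applies to the survivors. Taking expectations, every state $\rho$ satisfies
$$\sum_w\pi_w2^{|\mathcal I(w)\cap J|}|\operatorname{Tr}\rho V_w|^4\le1.$$
By Hölder's inequality,
$$\sum_{w:\ |\mathcal I(w)\cap J|\ge g}\pi_w|\operatorname{Tr}\rho V_w|\le2^{-g/4}.\tag{4}$$

Now expand $F_w$ in the $4^q$ Pauli matrices. Each coefficient has modulus at most $\pi_w$. A Pauli matrix $G$ is a difference of complementary projectors, so
$$\operatorname{Tr}\sigma(G\otimes V_w)=\operatorname{Tr}\rho_+V_w-\operatorname{Tr}\rho_-V_w,$$
where $\rho_\pm\ge0$ do not depend on $w$ and have total trace one. By (4), each $G$ contributes at most $2^{-g/4}$. $\square$

## 4 Favourable rounds with classical or short messages

We begin with an example. Suppose that Eve knows one parity of $W$, and that Alice announces a random linear hash function. Usually the output is uniform to Eve. Occasionally her parity is a linear combination of the output bits, and she can tell this from the announcement.

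The next theorem shows that no classical protocol avoids this. Its proof applies the reweighting used in impossibility proofs for imperfect randomness [27, 28] to a single transcript.

**Theorem 1 (Favourable rounds exist).** *Let $0\le k\le n$ and $\Gamma=2^{n-k}-1$. Consider a protocol in which, without tampering, Alice outputs $R\in\{0,1\}^\ell$ and Bob obtains the same value with probability at least $1-\eta$, for every $w$. Suppose that either*

1. *it uses a finite amount of classical public communication, in any number of rounds, and $q=0$; or*
2. *it consists of one message of at most $q$ qubits.*

*Then there are an $(n,k,q)$-source, a view $v$ of positive probability and a value $r$ with*
$$\Pr\{R=r\mid v\}\ge\frac{1+(1-\eta)\Gamma}{2^\ell+\Gamma}.$$
*In the first case Eve is passive and $v$ is the transcript.*

*Proof.* In the first case, let $a_{v,r}(w)$ and $b_{v,r}(w)$ be the probabilities that Alice and Bob, respectively, output $r$ given $w$ and the transcript $v$. Set both to zero if $v$ cannot occur with $w$. Given $w$ and $v$, the two outputs are independent.

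For each pair $(v,r)$, the distribution proportional to $1+\Gamma b_{v,r}(w)$ is an $(n,k,0)$-source. Under it, $\Pr\{R=r\mid v\}=N_{v,r}/D_{v,r}$, where
$$N_{v,r}=2^{-n}\sum_w\big(1+\Gamma b_{v,r}(w)\big)\Pr\{v\mid w\}\,a_{v,r}(w)$$
and $D_{v,r}$ is the same sum without the last factor. Summing over $(v,r)$ gives
$$\sum N_{v,r}\ge1+(1-\eta)\Gamma,\qquad\sum D_{v,r}\le2^\ell+\Gamma.$$
Some pair with $D_{v,r}>0$ therefore has the stated ratio.

In the second case, for each $r$ take $\omega_w$ proportional to $I+\Gamma B_{w,r}^T$. These operators lie between $I$ and $2^{n-k}I$, so this is an $(n,k,q)$-source. Eve tests whether her memory and the message are in the maximally entangled state, and $v$ is the positive outcome. Then $\Pr\{R=r\mid v\}=N_r/D_r$, where
$$N_r=2^{-n}\sum_w\operatorname{Tr}(I+\Gamma B_{w,r})A_{w,r},\qquad D_r=2^{-n}\sum_{w,\tilde r}\operatorname{Tr}(I+\Gamma B_{w,r})A_{w,\tilde r}.$$
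The sums over $r$ obey the same two bounds. $\square$

Already for $k=n-1$, condition (a) forces $\varepsilon\ge(1-2\eta)/3$. If $n-k$ is well above $\ell$ and $\eta$ is small, there is a view in which Eve is nearly certain of the entire output.

## 5 Security in every view at almost the full min-entropy

We now show that a quantum message of $O(k+q+\log n)$ qubits removes all favourable rounds.

**Theorem 2 (Almost optimal output length).** *There is an absolute constant $C$ such that the following holds. Let $0<\varepsilon\le1$, $k\le n$ and*
$$1\le\ell\le k-3\log(1/\varepsilon)-\log(k+q+\log n)-C.$$
*Then there exists a one-message protocol with $\ell$-bit output, error zero and a message of $O(k+q+\log n)$ qubits, which is $\varepsilon$-secure in every view for every $(n,k,q)$-source.*

*Proof.* Let $\theta=\varepsilon/8$, $t=\lceil\log(4/\theta)\rceil$ and $\tau=2^{-\ell-t}$. Take $N$ and $d$ from Lemma 2. For large $C$ we have $\ell+t\le k\le N$. Choose mutually orthogonal projectors $\Pi_r$ of rank $\tau d$, for $r\in\{0,1\}^\ell$. For unitaries $U_w$ to be fixed below, set
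$$B_{w,r}=U_w\Pi_rU_w^*,\qquad B_{w,\bot}=I-\sum_rB_{w,r},\qquad A_{w,r}=\frac{2^{-\ell}}{\tau d}B_{w,r}.$$
This protocol has error zero.

For each $r$, apply Lemma 2 with $\Pi=\Pi_r$, and with $\Pi'$ equal to $I$, to $\Pi_r$, and to $\sum_{\tilde r\ne r}\Pi_{\tilde r}$. Call the three means $M_1$, $M_2$ and $M_3$. We have $M_1=\tau I$ and $0\le M_2,M_3\le\tau I$. By unitary invariance, $M_2$ does not depend on $r$.

The operator $M_3$ commutes with every $\bar U\otimes U$. It is therefore a scalar on the maximally entangled vector and a scalar on its orthogonal complement. The first scalar is $\operatorname{Tr}(\Pi\Pi')/d=0$. The second is
$$\frac{\operatorname{Tr}M_3}{d^2-1}\le\frac{\tau2^{-t}d^2}{d^2-1}\le\frac{\theta\tau}2.$$

Since $3\cdot2^\ell\cdot2^{-k-2}<1$, we can fix the $U_w$ so that all these instances of (2) hold together. The hypothesis on $\ell$ gives $N2^{-k}/\tau=O(2^{-C}\theta^2)$. For large $C$, the right side of (2) is thus at most $\theta\tau/2$.

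Now take any source and any view, with $\sigma$ as in (1). The three instances of (2) give the three inequalities of Lemma 1, with
$$P=\frac{2^{-\ell}}{d}\operatorname{Tr}\sigma,\qquad P_0=\frac{2^{-\ell}}{\tau d}\operatorname{Tr}\sigma(I\otimes M_2).\qquad\square$$

The leading term $k$ cannot be improved. If some key has probability $2^{-k}$, Eve can apply Bob's measurement for that key, and in a protocol with error zero she then finds $R$ with probability at least $2^{-k}$. Condition (a) gives $\ell\le k+1$.

## 6 Security in every view in polynomial time

The protocol above requires $2^n$ random unitaries. In the next one, Alice encodes a random string $y$ in bases selected by $w$, and announces a short check value of $y$.

We count the following as elementary operations: preparing or measuring one qudit of polynomial dimension in the computational or the Fourier basis, and sampling from an explicit distribution on a set of polynomial size.

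**Theorem 3 (Efficient protocol).** *There is an absolute constant $C$ such that the following holds. Let $n,\ell\ge1$, $q\ge0$, $0<\varepsilon\le1$ and $\lambda=\ell+q+\log(2n/\varepsilon)$. There is a one-message protocol with $\ell$-bit output and error $\varepsilon$, specified by a public binary matrix $H$ with $O(\lambda)$ rows and $n$ columns. It runs in time $\operatorname{poly}(n,\lambda)$, and its only quantum operations are single-qudit preparations and measurements in the two bases above. It is $\varepsilon$-secure in every view for every $(n,k,q)$-source in each of these cases:*

1. *$k\ge C\lambda\log(2+n/\lambda)$, and $H$ lies outside a fixed set containing at most a fraction $2^{-\lambda}$ of all matrices;*
2. *$k\ge C\lambda n^{3/4}\log(2n)$, and $H$ is a BCH parity-check matrix.*

We describe the protocol, prove two lemmas, and then complete the proof.

### The protocol

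Put $t=\lceil\log(24/\varepsilon)\rceil$ and $n_0=\lceil\log(n+1)\rceil$. Let $L$ be the least multiple of $4n_0$ with
$$L\ge\max\{32n_0,\ q,\ 4(\ell+2t+3)\}.$$
Then $\lambda/2\le L=O(\lambda)$. The matrix $H$ has $L$ rows. Let $h=100L$, choose a prime $p$ with $2Lh^2n^2<p<4Lh^2n^2$, and put $Q=2p$ and $\zeta=\exp(i\pi/p)$.

**The operators.** On a qudit of dimension $Q$, let $Z|a\rangle=\zeta^a|a\rangle$ and $X|a\rangle=|a+1\rangle$, so that $ZX=\zeta XZ$. An eigenvector of $Z$ or $X$ has *label* $a$ if its eigenvalue is $\zeta^a$.

The message has $L$ registers. Each consists of one spare qudit and of qudits indexed by $(j,x,u)\in\{1,\dots,n\}\times\mathbb F_p^2$. In register $i$, the key $w$ *activates* the qudit $(j,x,u)$ if
$$H_{ij}=1\quad\text{and}\quad u=\sum_{l<j}w_lx^{l-1}.$$
It assigns to this qudit the operator $Z$ if $w_j=0$, and $X$ if $w_j=1$. The spare qudit is always active and is assigned $Z$. Let $U_{w,i}$ be the tensor product of the assigned operators, with the identity on the inactive qudits. Fingerprinting prefixes in this way is borrowed from randomized protocols for comparing two numbers [29].

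We have $U_{w,i}U_{w',i}=\zeta^{e_i}U_{w',i}U_{w,i}$ with
$$e_i=\sum_jH_{ij}(w'_j-w_j)N_j,$$
where $N_j$ is the number of $x$ at which the polynomials of the prefixes $w_{<j}$ and $w'_{<j}$ agree. Suppose that $w$ and $w'$ first differ at $j_0$. The terms with $j<j_0$ vanish, and $N_{j_0}=p$. For $j>j_0$ the two polynomials are distinct, so $N_j<n$. Therefore
$$e_i=\pm pH_{ij_0}+e_i',\qquad|e'_i|\le n^2.\tag{5}$$

**The noise.** The error in (5) is harmless for low powers of $U_{w,i}$, and we remove the high powers by adding noise. A *noise sample* is $\xi=\xi'+\xi''\bmod Q$, with independent summands. Here $\xi'$ is uniform on the integers in $[-p/12,p/12]$, and the integer $\xi''\in(-p,p]$ has probability proportional to $\cos^{2h}(\pi\xi''/Q)$.

Let $\nu(a)=\mathbb E\zeta^{a\xi}$ for $-p<a\le p$, which is real by symmetry. The distribution of $\xi''$ is a trigonometric polynomial of degree $h$. Together with Parseval's identity for $\xi'$, this gives
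$$\nu(a)=0\ \text{ for }|a|>h,\qquad\sum_a\nu(a)^2\le\frac Q{2\lfloor p/12\rfloor+1}\le24.\tag{6}$$

**The key and the check value.** Identify $\mathbb F_2^L$ with the field $\mathbb F_{2^L}$ through a basis. Let $\operatorname{key}(y)$ be the first $\ell$ coordinates of $y^3$, and $\operatorname{chk}(y)$ the first $t$ coordinates of $y^7$. The latter acts as an algebraic manipulation detection code [30].

**Alice** chooses $y\in\mathbb F_2^L$ uniformly, outputs $R=\operatorname{key}(y)$, and sends $z=\operatorname{chk}(y)$ together with the $L$ registers.

- For register $i$ she computes $\vartheta_i=py_i+\xi_1+\xi_2\bmod Q$, with fresh noise samples.
- She prepares the active qudits in eigenvectors of their assigned operators, with labels that are uniformly random subject to summing to $\vartheta_i$. The inactive qudits get uniformly random computational basis states.
- With probability $2^{-L}$ she instead gives all qudits of all registers uniformly random computational basis states.

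**Bob** receives a value $z'$ and $L$ registers.

- In register $i$ he measures the assigned operator on each active qudit, and adds up the labels and one fresh noise sample.
- He sets $y'_i=0$ if the result lies in $(-p/2,p/2)$ modulo $Q$, and $y'_i=1$ otherwise.
- He outputs $\operatorname{key}(y')$ if $\operatorname{chk}(y')=z'$, and $\bot$ otherwise.

There are $L(np^2+1)$ qudits, and all steps take polynomial time. We have
$$\Pr\{|\xi''|\ge p/12\}\le Q\cos^{2h}(\pi/24)\le Q\exp(-h/60).$$
If none of the $3L$ samples of $\xi''$ is this large, the total noise in each register has modulus less than $p/2$. Since $L\ge32n_0$, the error of the protocol is at most
$$2^{-L}+3LQ\exp(-h/60)\le2^{1-L}\le\varepsilon.$$

### The matrix

Call $H$ *$s$-spread* if, for every set of $s$ positions, there are at most $2^{L/4}$ row vectors $c\in\mathbb F_2^L$ for which $cH$ has fewer than $52L$ ones in those positions.

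**Lemma 5.** *If $s=208L\le n$, then all but a fraction $2^{-L^2}$ of the matrices are $s$-spread. If $s=208L\lceil n^{3/4}\rceil\le n$, then a BCH parity-check matrix is $s$-spread.*

*Proof.* For the first claim put $u=L/4$. Any set of more than $2^u$ vectors contains $u$ independent ones. For fixed independent $c_1,\dots,c_u$ and uniform $H$, the words $c_iH$ are independent and uniform. By Hoeffding's inequality, each has fewer than $s/4=52L$ ones in $s$ given positions with probability at most $\exp(-s/8)$. Since $\log n\le u/8$, the union bound gives
$$n^s2^{Lu}\exp(-su/8)\le2^{su(1/8+1/208-0.18)}\le2^{-L^2}.$$

For the second claim put $u=L/n_0$. Let column $j$ of $H$ be $(\gamma_j,\gamma_j^3,\dots,\gamma_j^{2u-1})$, for distinct nonzero $\gamma_j\in\mathbb F_{2^{n_0}}$. By the BCH bound, any $2u$ columns are independent over $\mathbb F_2$. For uniform $c$, the bits of $cH$ are thus uniform and $2u$-wise independent.

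The sum of the corresponding $s$ signs has $2u$-th moment at most $(2u-1)!!\,s^u\le(us)^u$. The fraction of $c$ with fewer than $s/4$ ones is therefore at most
$$(4u/s)^u\le(2n)^{-3u/4}\le2^{-3L/4}.\qquad\square$$

### The effect of an attack

Let $A_w(y)$ be the state of the registers given $w$ and $y$, multiplied by $2^{-L}$ and by their total dimension. The normalized projector onto the $\zeta^\vartheta$-eigenspace of $U_{w,i}$, multiplied by the dimension of the register, equals $\sum_a\zeta^{-a\vartheta}U_{w,i}^a$. Averaging over the noise, we obtain for $\alpha\in\mathbb F_2^L$
$$\sum_y(-1)^{\alpha\cdot y}A_w(y)=(1-2^{-L})\bigotimes_i\sum_{a\equiv\alpha_i\ (2)}\nu(a)^2U_{w,i}^a+2^{-L}[\alpha=0]\,I.\tag{7}$$

Let $B_w(y')$ be Bob's measurement operators for $y'$. Let $\chi:\mathbb Z_Q\to\{\pm1\}$ equal $1$ exactly on $(-p/2,p/2)$. Since $p$ is odd, $\chi(\vartheta+p)=-\chi(\vartheta)$. Hence $\chi(\vartheta)=\sum_{b\text{ odd}}\chi_b\zeta^{b\vartheta}$, with $\sum_b|\chi_b|^2=1$. For $\beta\in\mathbb F_2^L$ this gives
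$$\sum_{y'}(-1)^{\beta\cdot y'}B_w(y')=\bigotimes_i\Big(\sum_{b\text{ odd}}\chi_b\nu(b)U_{w,i}^b\Big)^{\beta_i}.\tag{8}$$

For a $k$-flat family on $q$ qubits and an operator $\sigma\ge0$, define
$$\mu_w(y,y')=\operatorname{Tr}\sigma\big(F_w\otimes A_w(y)^T\otimes B_w(y')\big)\ge0,\qquad S=\sum_{w,y,y'}\mu_w(y,y').$$

The next lemma says that, for tests with small Fourier coefficients, $y$ behaves as if it were uniform and independent of the shift $y+y'$.

**Lemma 6.** *Let $H$ be $s$-spread, with $s\le n$ and $k\ge s\log(3n/s)+7L$. Let $g(y,y')\in[-1,1]$, and suppose that for all $c,\Delta\in\mathbb F_2^L$ the number*
$$g_c(\Delta)=2^{-L}\sum_yg(y,y+\Delta)(-1)^{c\cdot y}$$
*has modulus at most $6\cdot2^{-L/2}$. Then*
$$\Big|\sum_{w,y,y'}\mu_w(y,y')g(y,y')\Big|\le8\cdot2^{-L/4}S.$$

*Proof.* By homogeneity we may assume that $\operatorname{Tr}\sigma=1$. By positivity of Alice's states, (6) and (7),
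$$2^{-L}I\le\sum_yA_w(y)\le24^LI.$$
Hence $S\ge2^{-L}$, and each $\mu_w$ has total mass at most $2^{5L-k}$.

Discard the keys with $F_w=0$, and define $\mathcal I(w)$ as in Lemma 4. By (3), the keys with $|\mathcal I(w)|<s$ contribute at most $(3n/s)^s2^{5L-k}\le2^{-2L}$.

For each remaining key, call $c$ *weak for $w$* if $cH$ has fewer than $52L$ ones in $\mathcal I(w)$. Since $H$ is $s$-spread, at most $2^{L/4}$ vectors are weak for $w$. Insert the expansion
$$g(y,y')=\sum_cg_c(y+y')(-1)^{c\cdot y}.$$
The pairs $(w,c)$ with $c$ weak for $w$ contribute at most $2^{L/4}\cdot6\cdot2^{-L/2}S$.

For the other pairs, expand $g_c(\Delta)$ in the characters $(-1)^{\beta\cdot\Delta}$. The coefficients have modulus at most one. For each of the $4^L$ choices of $(c,\beta)$, we are left to bound
$$\sum_{w:\ c\text{ not weak}}\Big|\sum_{y,y'}\mu_w(y,y')(-1)^{(c+\beta)\cdot y+\beta\cdot y'}\Big|.\tag{9}$$

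By (7) and (8), the inner sum is a linear combination of the numbers $\operatorname{Tr}\sigma(F_w\otimes V_w^{a,b})$, where
$$V_w^{a,b}=\bigotimes_i(U_{w,i}^{a_i})^T\otimes\bigotimes_iU_{w,i}^{b_i},\qquad|a_i|,|b_i|\le h,\qquad a+b\equiv c\pmod2.$$
The coefficients do not depend on $w$. By (6) and the Cauchy-Schwarz inequality, their moduli sum to at most $24^L\cdot24^{L/2}\le2^{7L}$.

Transposition inverts a commutation phase. If $w$ and $w'$ first differ at $j_0$, then by (5) the commutation phase of $V_w^{a,b}$ and $V_{w'}^{a,b}$ is
$$\zeta^{\sum_i(b_i^2-a_i^2)e_i}=(-1)^{(cH)_{j_0}}\exp(i\psi),\qquad|\psi|\le\frac{\pi Lh^2n^2}p\le\frac\pi2.$$
Its real part is nonpositive when $(cH)_{j_0}=1$. Lemma 4 therefore applies, with $J$ the support of $cH$ and threshold $52L$. It bounds (9) by $2^{7L}4^q2^{-13L}\le2^{-4L}$. The sum over $(c,\beta)$ is then at most $2^{-2L}$.

The three contributions total at most $6\cdot2^{-L/4}S+2\cdot2^{-2L}\le8\cdot2^{-L/4}S$. $\square$

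*Proof of Theorem 3.* We may assume that $k\le n$, since otherwise there is no source. For large $C$, either hypothesis on $k$ then gives $s\le n$ and $k\ge s\log(3n/s)+7L$, for the corresponding $s$ in Lemma 5. Also $2^{-L^2}\le2^{-\lambda}$. It remains to prove security when $H$ is $s$-spread.

Fix $r,z,z'$, and consider the functions
$$\begin{aligned}
g^{(1)}&=[\operatorname{key}(y)=r,\ \operatorname{chk}(y)=z]-2^{-\ell-t},\\
g^{(2)}&=[y=y']\,g^{(1)},\\
g^{(3)}&=[y\ne y']\big([\operatorname{key}(y)=r,\ \operatorname{chk}(y)=z,\ \operatorname{chk}(y')=z']-2^{-\ell-2t}\big).
\end{aligned}$$
We claim that all three satisfy the hypothesis of Lemma 6.

Let $\operatorname{tr}$ be the trace from $\mathbb F_{2^L}$ to $\mathbb F_2$. Weil's bound [31, Thm. 5.38] states that a polynomial $f$ of odd degree satisfies
$$\Big|2^{-L}\sum_y(-1)^{\operatorname{tr}f(y)}\Big|\le(\deg f-1)2^{-L/2}.$$
Fix $\Delta=y+y'$, and write each indicator of key and check values as an average of characters. The trivial character cancels the subtracted constant. The remaining characters, multiplied by $(-1)^{c\cdot y}$, correspond up to sign to
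$$f(y)=\gamma_1y^3+\gamma_2y^7+\gamma_3(y+\Delta)^7+\gamma_0y,\qquad(\gamma_1,\gamma_2,\gamma_3)\ne0,$$
where $\gamma_3\ne0$ occurs only with $\Delta\ne0$. There are three cases.

- If $\gamma_2\ne\gamma_3$, the degree is 7.
- If $\gamma_2=\gamma_3=0$, the degree is 3.
- If $\gamma_2=\gamma_3\ne0$, the leading terms are $\gamma_3\Delta y^6+\gamma_3\Delta^2y^5$. Replacing the first by $(\gamma_3\Delta)^{1/2}y^3$ preserves the trace and leaves degree 5.

This proves the claim.

Now fix a source and a view. In (1) the check values are classical, so each probability is a sum over the value $z$ sent and the value $z'$ received. The term for $(z,z')$ is computed from the weights $\mu_w$ belonging to the corresponding diagonal block of $\sigma$, divided by the dimension of the registers. This block is again a positive operator.

For this term, let $S_0\le S$ be the mass of $\{y=y'\}$, and put
$$P=2^{-\ell-t}S,\qquad P_0=[z=z']\,2^{-\ell-t}S_0.$$
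Neither number depends on $r$. By the choice of $L$, we have $8\cdot2^{-L/4}S\le2^{-t}P$. Lemma 6, applied to $g^{(1)}$, $g^{(2)}$ and $g^{(3)}$, gives the following.

- The event $R=r$ has weight within $2^{-t}P$ of $P$.
- The event that $R=r$, $y'=y$ and Bob accepts has weight within $2^{-t}P$ of $P_0$.
- The event that $R=r$, $y'\ne y$ and Bob accepts has weight at most $2\cdot2^{-t}P$.

The event $R=R'=r$ contains the second event and is contained in the union of the second and third. The event $R=r$, $R'\notin\{r,\bot\}$ is contained in the third. Since $3\cdot2^{-t}\le\varepsilon/8$, the inequalities of Lemma 1 hold for each term. They are preserved under summation over $(z,z')$. $\square$

### Wegman-Carter authentication with the refined key

Recall that a family $\{f_\kappa\}$ of functions into $\mathcal T$ is *$\varepsilon_0$-ASU$_2$* if, for uniform $\kappa$, each tag $f_\kappa(m)$ is uniform, and given that tag, $f_\kappa(m')$ takes no value with probability above $\varepsilon_0$ for $m'\ne m$. Split $R$ into blocks that each index such a family, and use one block per message. Bob uses the blocks of $R'$, and rejects everything if $R'=\bot$.

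**Corollary 1 (Forgery probability in each attack).** *Let $R$ and $R'$ come from the protocol of Theorem 2 or 3, under its hypotheses and with $\varepsilon<1$. Eve may choose Alice's messages adaptively, see their tags, and act on the quantum message at any time. She then gives Bob a quantum state, and for one block a message-tag pair whose message Alice has not authenticated with that block. Conditioned on any record of her observations up to this point, Bob accepts the pair with probability at most*
$$\frac{1+\varepsilon}{1-\varepsilon}\,\varepsilon_0+\varepsilon.$$

*Proof.* The record fixes Eve's operations and their outcomes, and hence a view $v$. It also fixes the set $\mathcal R$ of keys that are consistent with the tags. Conditioning on the record is conditioning on $v$ and on $R\in\mathcal R$.

The forged pair is valid for at most a fraction $\varepsilon_0$ of $\mathcal R$; for an unused block this follows from $1/|\mathcal T|\le\varepsilon_0$. By (a), it is valid under $R$ with conditional probability at most $\varepsilon_0(1+\varepsilon)/(1-\varepsilon)$. By (b), Bob holds a different key with conditional probability at most $\varepsilon$. $\square$

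The bound contains no factor $|\mathcal T|$, and does not grow with the number of tags seen.

The quantum state and a tagged message can be sent together. For $\mu$-bit messages there are efficient $\varepsilon$-ASU$_2$ families with keys of $O(\log(2\mu/\varepsilon))$ bits [32]. Thus for $q=0$, and almost every public matrix, min-entropy $O(\log(2n\mu/\varepsilon)\log(2n))$ suffices for polynomial-time authentication in one transmission, with conditional forgery probability $O(\varepsilon)$. One classical transmission requires min-entropy above $n/2$ [12].

## 7 Conclusions

We have studied whether the favourable rounds identified in [2, 3] can be removed from a partially known key. Classical communication cannot remove them for general weak sources. One quantum message can, provided that the key has worst-case min-entropy and that Eve's prior quantum information has a known size bound. Almost all of the min-entropy can be retained, and a shorter key can be obtained in polynomial time without entanglement.

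Some limitations remain. The efficient protocol is far from practical, since it uses $O(\lambda^7n^5)$ qudits, and we have assumed ideal devices and a noiseless honest channel. Its output is shorter than $k$ by a factor of order $\log(2+n/\lambda)$, and at low entropy its matrix is sampled rather than explicit. We do not know whether the output length of Theorem 2 can be reached in polynomial time.

Under the stated hypotheses, the security parameter of Wegman-Carter authentication can be read per attack. Whatever Eve has observed before Bob responds, a forgery that she attempts is rejected with probability at least $1-\frac{1+\varepsilon}{1-\varepsilon}\varepsilon_0-\varepsilon$.
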